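# EXISTENCE RADIUS AND CONVERGENCE ANALYSIS OF SOME REARRANGED SEARCH DIRECTIONS FOR THE MONOTONE SEMI-DEFINITE LCP

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study two kinds of search directions for the monotone LCP over $n\times n$ symmetric matrices. The first is the half direction, given by $y^{1/2}uy^{1/2}+x^{1/2}vx^{1/2}=r$. For every unitarily invariant norm, we find the radius of the largest central-path neighborhood in which this direction exists for all monotone problems, up to a bounded error in its reciprocal. The radius is at least $0.84$ in the Frobenius norm, but only $\pi^2/(4\ln n+O(1))$ in the spectral norm. The second kind replaces $x^{1/2}yx^{1/2}$ in Tseng's primal-dual scaling by a nested product of real powers of $x$ and $y$. Tseng's parallel predictor-corrector method then converges linearly on all solvable problems, for suitable parameters, if and only if certain partial sums of the exponents lie in $[-\frac12,\frac12]$. It also converges linearly with the half direction.

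## 1 Introduction

A search direction for LP extends to semi-definite problems in many ways, because matrix factors can be put in many orders. The extensions differ already in where they exist. The Nesterov-Todd direction [15] and the direction of [7, 9, 12] exist at every interior point (also see [16]). The Alizadeh-Haeberly-Overton direction [1] and the Monteiro-Tsuchiya direction exist in spectral-norm neighborhoods of the central path whose radii do not depend on the dimension [13, 14]. Todd [17] compares these and many others.

Tseng [18, end of Sec. 2] pointed out two further sources of directions. One is the equation in the abstract, also considered by Todd, which we call the half direction following [17]. Tseng noted that it is solvable when $y^{1/2}x^{1/2}$ is close to a multiple of the identity in the Frobenius norm. The other is to substitute for $x^{1/2}yx^{1/2}$, in his primal-dual scaling, any nested product that equals $xy$ when $x$ and $y$ commute. He left open which of these directions can be used in a convergent method, and we know of no later answer.

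On the central path $x$ and $y$ commute, so all these reorderings are harmless. We ask: *how far from the path does a reordering remain harmless, and can that distance depend on the dimension?*

For the half direction it can. We give one formula for the existence radius in every unitarily invariant norm (see Thm. 3.1). The radius is bounded below independently of $n$ in each Schatten norm of finite index, while in the spectral norm it is asymptotic to $\pi^2/(4\ln n)$. As far as we know, this is the first search direction shown to exist in a fixed Frobenius neighborhood but in no fixed spectral one. For nested products there is a dichotomy, decided by partial sums of the exponents. Either a fixed neighborhood is safe in all dimensions, or the method of [18] can break down arbitrarily near the path (see Thms. 5.1 and 5.2). Thm. 5.1 also proves convergence with the half direction.

The logarithm comes from triangular truncation. Lem. 3.1 is a matrix form of Macaev's inequality [6] (also see [8]), and our extremal example starts from skew-circulant matrices like those in [10]. The same logarithm occurs in the perturbation of Cholesky factors [5], and the multiplier in Prop. 3.1 was studied by Davies [4]. Partial-sum conditions on exponents appear in the trace inequalities of [2]. Lem. 4.3 and the rate estimate in Thm. 5.1 adapt the arguments of [18].

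We use the setting of [18]. Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices with a fixed block-diagonal pattern, with inner product $\langle x,y\rangle:=\mathrm{tr}[x^Ty]$. Let $\mathcal S_+$ and $\mathcal S_{++}$ be its positive semi-definite and positive definite cones. Given $q\in\mathcal S$ and a linear $M:\mathcal S\to\mathcal S$ with $\langle u,Mu\rangle\ge0$ for all $u$, we seek
$$x,y\in\mathcal S_+,\qquad \langle x,y\rangle=0,\qquad Mx+q=y. \tag{1.1}$$
We write $e$ for the identity, $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest singular value, $\min(\cdot)$ for the least eigenvalue, and $|\cdot|$ for the Euclidean norm. A *pair* is an element of $\mathcal S_{++}\times\mathcal S_{++}$. For $x\in\mathcal S_{++}$, let $x\odot y:=x^{1/2}yx^{1/2}$. For a pair $(x,y)$ and $\omega>0$, put
$$z:=x\odot y,\qquad w:=y^{1/2}x^{1/2},\qquad \phi_\omega(x,y):=\|z-\omega e\|/\omega .$$
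Then $w^Tw=z$, and $w$ has positive eigenvalues since it is similar to $x^{1/4}y^{1/2}x^{1/4}$. We often reduce to $\omega=1$ by dividing $y$ by $\omega$.

## 2 Two Kinds of Search Directions

All our directions $(u,v)$ solve
$$\mathcal Ad+x\odot v=r,\qquad Mu-v=-s,\qquad\text{where } d:=x^{-1}\odot u, \tag{2.1}$$
for some linear $\mathcal A:\mathcal S\to\mathcal S$. If $r=s=0$, then $\langle d,\mathcal Ad\rangle=-\langle u,Mu\rangle\le0$. Hence (2.1) is uniquely solvable whenever $\langle d,\mathcal Ad\rangle>0$ for all $d\neq0$.

**1. Half direction:**
$$\mathcal Ad:=wdw^T. \tag{2.2}$$
The first equation in (2.1) is then $y\odot u+x\odot v=r$.

**2. Nested directions:** Fix $\tau\in[0,\frac12]$ and a *word*
$$W:=x^{a_0}y^{b_1}x^{a_1}\cdots y^{b_k}x^{a_k},\qquad \sum_ja_j=\sum_jb_j=\tfrac12,$$
with real exponents, all nonzero except possibly $a_0$ and $a_k$. Let
$$\tilde z:=WW^T=x^{2a_0}\odot\big(y^{2b_1}\odot(\cdots\odot x^{2a_k})\big),\qquad
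\mathcal Ad:=\tfrac12\big(\tilde z^\tau d\tilde z^{1-\tau}+\tilde z^{1-\tau}d\tilde z^\tau\big). \tag{2.3}$$
The *heights* $t_1,\dots,t_{2k}$ of $W$ are the partial sums of the sequence $a_0,-b_1,a_1,\dots,a_{k-1},-b_k$. For example, $\tilde z=x^a\odot(y\odot x^{1-a})$ has heights $a/2$ and $(a-1)/2$. The cases $a=0,1$ are analyzed in [18], and $a=\frac12,2$ are suggested there.

In an eigenbasis of $\tilde z$, the mapping (2.3) multiplies each entry of $d$ by a mean of two eigenvalues of $\tilde z$. Thus nested directions always exist, and only their quality is in question. For the half direction, we call a pair *regular* if (2.1) is uniquely solvable for every monotone $M$.

**Lemma 2.1** *A pair is regular if and only if*
$$\mathrm{Re}(\xi^*w\xi)>|\mathrm{Im}(\xi^*w\xi)|\qquad\text{for all nonzero }\xi\in\mathbb C^n. \tag{2.4}$$
*If (2.4) fails, then (2.1)-(2.2) is singular for some skew-symmetric $M$.*

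**Proof.** Let $Q(d):=\langle d,wdw^T\rangle$. Suppose (2.4) holds. Then $h:=\frac12(w+w^T)$ is positive definite, and $w=h^{1/2}(e+K)h^{1/2}$ with $K$ skew-symmetric and $\|K\|_\infty<1$. With $\hat d:=h\odot d$,
$$Q(d)=\|\hat d\|^2-\mathrm{tr}[\hat dK\hat dK]\ge(1-\|K\|_\infty^2)\|\hat d\|^2,$$
so the pair is regular.

Suppose (2.4) fails. Then it fails within one block. That block has a real eigenvector $\xi_0$, at which (2.4) holds and $Q(\xi_0\xi_0^T)>0$. By connectedness, some unit $\xi$ supported on the block gives equality in (2.4). Write $\xi\xi^T=d_1+\mathrm i d_2$ with $d_1,d_2\in\mathcal S$. Then
$$Q(d_1)+Q(d_2)=\mathrm{Re}\,(\xi^*w\xi)^2=0.$$
So $Q$ is neither positive definite nor negative definite, and $Q(d)=0$ for some $d\ne0$. Put $u:=x\odot d$ and $v:=-x^{-1}\odot(wdw^T)$, so that $\langle u,v\rangle=0$. The skew-symmetric mapping $M:=(v\langle u,\cdot\rangle-u\langle v,\cdot\rangle)/\|u\|^2$ sends $u$ to $v$. Hence $(u,v)$ solves the homogeneous system. ■

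[The same $(u,v)$ shows singularity for a semi-definite program in standard form, namely the one with primal affine set $x+\mathbb Ru$ and dual affine set $y+u^\perp$. The given pair is strictly feasible for it.]

## 3 Existence Radius of the Half Direction

Condition (2.4) can be checked block by block, so in this section $\mathcal S$ has one block of size $n\ge2$. Let $\|\cdot\|_\Phi$ be a unitarily invariant norm with $\|\mathrm{diag}[1,0,\dots,0]\|_\Phi=1$, so that $\|\cdot\|_\infty\le\|\cdot\|_\Phi$. The *existence radius* $\beta_\Phi$ is the largest $\beta\in[0,1]$ such that every pair with $\|z-\omega e\|_\Phi<\beta\omega$ for some $\omega>0$ is regular.

For $g\in\mathcal S$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, define
$$\sigma(g):=\frac1\pi\sum_{j\le n/2}\frac{\lambda_j-\lambda_{n+1-j}}{2j-1},\qquad H_\Phi:=\max\{\pi\sigma(g):\|g\|_\Phi\le1\}.$$

**Lemma 3.1** *If a real matrix $f$ has real eigenvalues, then $\frac12\|f-f^T\|_\infty\le\sigma(f+f^T)$.*

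**Proof.** After an orthogonal similarity, $f$ is upper triangular. With $g:=f+f^T$, we then have $(f-f^T)_{jl}=\mathrm{sgn}(l-j)g_{jl}$. For a unit $\xi\in\mathbb C^n$,
$$\mathrm i\,\xi^*(f-f^T)\xi=\mathrm{tr}[gG],\qquad G_{jl}:=\mathrm i\,\mathrm{sgn}(l-j)\,\bar\xi_j\xi_l .$$
The Hermitian matrix $G$ is unitarily similar to $[\mathrm i\,\mathrm{sgn}(l-j)|\xi_j||\xi_l|]$. Its eigenvalues are therefore $\pm\gamma_1,\pm\gamma_2,\dots$, with $\gamma_1\ge\gamma_2\ge\dots\ge0$, and an extra zero if $n$ is odd.

Cut $[0,1]$ into consecutive intervals of lengths $|\xi_j|^2$. Apart from zero rows and columns, the last matrix is the compression, to the corresponding step functions, of the operator on $L^2[0,1]$ with kernel $\mathrm i\,\mathrm{sgn}(t-s)$. This operator has the orthonormal eigenbasis $\exp(\mathrm i\pi mt)$, $m$ odd, with eigenvalues $-2/(\pi m)$. By the min-max principle, $\gamma_j\le2/(\pi(2j-1))$. The trace inequality for Hermitian matrices [3] now gives
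$$\mathrm{tr}[gG]\le\sum_{j\le n/2}\gamma_j(\lambda_j-\lambda_{n+1-j})\le2\sigma(g).$$
Since the spectrum of $\mathrm i(f-f^T)$ is symmetric about $0$, the claim follows. ■

The next lemma makes this linear inequality usable at a finite distance from the central path. It does so by moving $y$ along a geodesic from $x^{-1}$.

**Lemma 3.2** *A pair is regular if $\sigma(\log z)+\frac12\|\log z\|_\infty<\pi/4$.*

**Proof.** For $t\in[0,1]$, let
$$p_t:=(x^{-1}\odot z^t)^{1/2},\qquad w_t:=p_tx^{1/2},\qquad f_t:=\dot w_tw_t^{-1}=\dot p_tp_t^{-1}.$$
Then $w_0=e$, $w_1=w$ and $w_t^Tw_t=z^t$, so $U_t:=w_tz^{-t/2}$ is orthogonal. Differentiating $w_t^Tw_t=z^t$ gives
$$f_t+f_t^T=U_t(\log z)U_t^T .$$
Also, $f_t$ is similar to the symmetric matrix $p_t^{-1/2}\dot p_tp_t^{-1/2}$, so it has real eigenvalues. By Lem. 3.1,
$$\|f_t\|_\infty\le\sigma(\log z)+\tfrac12\|\log z\|_\infty<\pi/4 .$$
For a unit $\xi\in\mathbb C^n$, the curve $w_t\xi/|w_t\xi|$ on the unit sphere of $\mathbb R^{2n}$ has speed at most $\|f_t\|_\infty$. Thus the angle between $\xi$ and $w\xi$ is less than $\pi/4$. Hence $\mathrm{Re}(\xi^*w\xi)>|w\xi|/\sqrt2\ge|\xi^*w\xi|/\sqrt2$, which is (2.4). ■

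**Theorem 3.1** *For every $n\ge2$ and every normalized unitarily invariant norm,*
$$H_\Phi-22\ \le\ \frac{\pi^2}{4\beta_\Phi}\ \le\ H_\Phi+5 .$$

**Proof.** Write $H:=H_\Phi$ and take $\omega=1$. If $\|z-e\|_\Phi\le\beta<1$, then $\|\log z\|_\Phi\le\beta/(1-\beta)$. By Lem. 3.2, the pair is regular provided that
$$\Big(\frac H\pi+\frac12\Big)\frac\beta{1-\beta}<\frac\pi4,\qquad\text{that is,}\qquad \frac{\pi^2}{4\beta}>H+\frac\pi2+\frac{\pi^2}4 . \tag{3.1}$$
This proves the right inequality.

If $H<24$, the left inequality follows from $\beta_\Phi\le1$. So let $H\ge24$, and put
$$\delta:=\frac{\pi^2}{4(H-11)}<\frac15,\qquad N:=\lfloor n/2\rfloor .$$
We show that $\beta_\Phi\le\delta\exp\delta$. This suffices, since it gives $\pi^2/(4\beta_\Phi)\ge(H-11)(1-\delta)>H-14$.

*Step 1: choice of eigenvalues.* Take an ordered diagonal maximizer in the definition of $H$, and average it with the negative of its reversal. The result is a maximizer with entries $\pm\rho_1,\dots,\pm\rho_N$ (and $0$ if $n$ is odd), where $1\ge\rho_1\ge\dots\ge\rho_N\ge0$. Thus $H=2\sum_j\rho_j/(2j-1)$.

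Define $g_1\ge\dots\ge g_N$ by $g_j=-g_{N+1-j}:=\delta\rho_{2j}$ for $j\le N/2$, with a zero middle term if $N$ is odd. Since $\rho_{2j+1}\le\rho_{2j}\le\rho_j$ and $\frac1{4j-1}+\frac1{4j+1}\le\frac1{2j-1}$,
$$\delta(H-2)\le2\sum_{j\le N/2}\frac{g_j}{2j-1}\le\delta H. \tag{3.2}$$
Since $\rho_{2j}\le\rho_{2j-1}$, the diagonal matrix that lists each $g_j$ twice (padded by a zero if $n$ is odd) has $\Phi$-norm at most $\delta$.

*Step 2: a triangular matrix.* Let
$$\vartheta_j:=\frac{(2j-1)\pi}N,\qquad c_m:=\frac1N\sum_{j=1}^Ng_j\exp(\mathrm im\vartheta_j).$$
The $N\times N$ Hermitian matrix $g:=[c_{l-l'}]$ has eigenvalues $g_j$, with eigenvectors $(\exp(\mathrm il\vartheta_j))_l$. The antisymmetry of the $g_j$ makes each $c_m$ purely imaginary, with $c_0=0$ and $c_{N-m}=c_m$. Summing by parts cyclically, and noting that the cyclic variation of the $g_j$ is at most $4\delta$, we get
$$|c_m|\le\frac{4\delta}{2N\sin(\pi m/N)}\le\frac\delta{\min\{m,N-m\}},\qquad 0<m<N. \tag{3.3}$$

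Let $f$ be the strictly lower triangular part of $g$. Then $f+f^*=g$, so $\|\exp(tf)\|_\infty\le\exp(t\delta/2)$ for $t\ge0$. For $\xi:=N^{-1/2}(1,\dots,1)^T$, we have
$$\xi^*f\xi=\frac1N\sum_{m=1}^{N-1}(N-m)c_m=\frac12\sum_{m=1}^{N-1}c_m=\mathrm i\mu,\qquad \mu:=\frac1N\sum_{j\le N/2}g_j\cot\frac{\vartheta_j}2 .$$
Here we used $\sum_{m=1}^{N-1}\sin m\vartheta_j=\cot(\vartheta_j/2)$. On $(0,\pi/2]$ we have $1/t-2/\pi\le\cot t\le1/t$, so (3.2) yields
$$\delta(H-3)\le\pi\mu\le\delta H. \tag{3.4}$$

*Step 3: $\xi$ is nearly an eigenvector.* The $l$th entry of $\sqrt Nf\xi$ is $c_1+\dots+c_{l-1}$. By (3.3) and $\frac1m\le\ln\frac{2m+1}{2m-1}$, it differs from the entry with index $\lceil N/2\rceil$ by at most
$$\delta\ln\frac{N+1}{2l'-1},\qquad l':=\min\{l,N+1-l\}.$$
Each value of $l'$ occurs at most twice. The vector $\mathrm i\mu\xi$ is the multiple of $\xi$ nearest to $f\xi$, and $t\mapsto\ln^2((N+1)/t)$ is convex on $(0,N+1]$. Therefore
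$$|f\xi-\mathrm i\mu\xi|^2\le\frac{\delta^2}N\int_0^{N+1}\ln^2\frac{N+1}t\,dt=\frac{2(N+1)\delta^2}N\le4\delta^2 .$$
It follows that
$$|\exp(f)\xi-\exp(\mathrm i\mu)\xi|=\Big|\int_0^1\exp(\mathrm i(1-t)\mu)\exp(tf)(f\xi-\mathrm i\mu\xi)\,dt\Big|\le2.22\,\delta<\tfrac12 .$$
So $\xi^*\exp(f)\xi$ has an argument within $\arcsin(2.22\,\delta)<8\delta/\pi$ of $\mu$. By (3.4), this argument lies strictly between $\delta(H-11)/\pi=\pi/4$ and $\delta(H+8)/\pi<\pi$. Hence $\exp(f)$ strictly violates (2.4).

*Step 4: passage to a pair.* Replace each entry $a+\mathrm ib$ of $f$ by $\left[\begin{smallmatrix}a&-b\\ b&a\end{smallmatrix}\right]$, and add a zero row and column if $n$ is odd. This gives a real, strictly lower triangular $n\times n$ matrix $F$. Apart from the padding, $F$ is unitarily similar to $f\oplus\bar f$. So $V:=\exp F$ strictly violates (2.4), and $\|F+F^T\|_\Phi\le\delta$ by Step 1. Also,
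$$\|V^TV-e\|_\Phi=\Big\|\int_0^1\exp(tF^T)(F+F^T)\exp(tF)\,dt\Big\|_\Phi\le\delta\exp\delta .$$
An arbitrarily small change in the diagonal of $V$ makes its eigenvalues distinct and keeps them positive. The changed matrix can be written as
$$P\Lambda P^{-1}=(P\Lambda P^T)(PP^T)^{-1},$$
with $P$ real and $\Lambda$ positive diagonal (cf. [19]). Take these two positive definite factors as $y^{1/2}$ and $x^{1/2}$. The resulting pair is not regular, and its $z$ is arbitrarily near $V^TV$. Thus $\beta_\Phi\le\delta\exp\delta$. ■

**Corollary 3.1** *For the spectral norm, $\beta_\Phi=\pi^2/(4\ln n+O(1))$. For the Schatten $p$-norm with $2\le p<\infty$, the infimum of $\beta_\Phi$ over $n$ is positive, and it is asymptotic to $\pi^2/(4p)$ as $p\to\infty$.*

**Proof.** Let $1/p+1/p'=1$. By Hölder's inequality, $H_\Phi=\big(2\sum_{j\le n/2}(2j-1)^{-p'}\big)^{1/p'}$. For $p=\infty$ this is $\ln n+O(1)$. For finite $p$, it increases with $n$ to a limit $(p+O(1))^{1-1/p}$, which is asymptotic to $p$. ■

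We have not optimized the constants in Thm. 3.1, and its left inequality is informative only for very large $n$. Moreover, singular pairs close to the path must be extremely ill-conditioned. Let $\kappa(x)$ denote the condition number of $x$.

**Proposition 3.1** *In any dimension, a pair with $\|z-\omega e\|_\infty\le\beta\omega$ is regular if $\pi^2/(4\beta)\ge\ln\ln(8\kappa(x))+6$.*

**Proof.** Take $\omega=1$. The hypothesis gives $\beta<\frac12$, so $\kappa(z)\le3$. Work in an eigenbasis of the matrix $p_t$ from Lem. 3.2, and write its eigenvalues as $\exp(s_j)$. The $s_j$ lie in an interval of length $L:=\frac12\ln(8\kappa(x))\ge1$. From $f_t=\dot p_tp_t^{-1}$,
$$(f_t-f_t^T)_{jl}=\tanh\frac{s_j-s_l}2\,(f_t+f_t^T)_{jl},\qquad\text{where}\quad \tanh\frac s2=2\int_0^\infty\frac{\sin\nu s}{\sinh\pi\nu}\,d\nu .$$
Entrywise multiplication by $\sin\nu(s_j-s_l)$ is $1/(2\mathrm i)$ times the difference of the conjugations by $\mathrm{diag}[\exp(\pm\mathrm i\nu s_j)]$. It therefore multiplies the spectral norm by at most $\min\{1,\nu L\}$. Splitting the integral at $\nu=1/L$ gives
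$$\tfrac12\|f_t-f_t^T\|_\infty\le\frac1\pi\Big(1+\ln\coth\frac\pi{2L}\Big)\|\log z\|_\infty\le\frac{1+\ln 2L}\pi\,\|\log z\|_\infty .$$
Use this in place of Lem. 3.1 in the proof of Lem. 3.2. We obtain the sufficient condition (3.1) with $1+\ln2L$ in place of $H$, and the hypothesis implies that condition. ■

## 4 Centering Properties of the Directions

We return to general block patterns and to the measure $\phi_\omega$. The first lemma converts closeness in $\phi_\omega$ into closeness of $w$ to a multiple of $e$. A bound in the opposite direction is noted in [18].

**Lemma 4.1** *If $\phi_\omega(x,y)\le\beta<1$, then $\|w-\sqrt\omega\,e\|^2\le(-\beta-\ln(1-\beta))\,\omega$. If $\beta\le0.84$, the pair is regular.*

**Proof.** Take $\omega=1$. The eigenvalues of $w$ are positive, so $\mathrm{tr}[w]\ge n+\ln\det w=n+\frac12\ln\det z$. With $1+\epsilon_j$ the eigenvalues of $z$,
$$\|w-e\|^2=\mathrm{tr}[z]-2\,\mathrm{tr}[w]+n\le\sum_j\big(\epsilon_j-\ln(1+\epsilon_j)\big)\le\sum_{m\ge2}\frac{\beta^m}m=-\beta-\ln(1-\beta).$$
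For $\beta\le0.84$ this is less than $1$. For a unit $\xi$, the real and imaginary parts of $\bar\xi\xi^T$ are symmetric and skew-symmetric, respectively, so their sum and their difference have norm $1$. Hence $\mathrm{Re}(\xi^*w\xi)\pm\mathrm{Im}(\xi^*w\xi)\ge1-\|w-e\|>0$. ■

**Lemma 4.2** *Let $W$ be a word with heights $t_1,\dots,t_{2k}$.*

*(a) If $|t_i|\le\frac12$ for all $i$, then $\|\log(\tilde z/\omega)\|_\infty\le T\|\log(z/\omega)\|_\infty$ for every pair and every $\omega>0$, where $T:=2\sum_i|t_i|$.*

*(b) Otherwise, let $\mathcal S$ have one block of size $2k+2$. For every $\epsilon>0$ there is a pair with $\|z-e\|\le\epsilon$ and $\min(\tilde z)<\epsilon$. When $k=1$, size $2$ suffices.*

**Proof.** (a) Take $\omega=1$ and $\delta:=\|\log z\|_\infty$, so that $\exp(-\delta)x^{-1}\preceq y\preceq\exp(\delta)x^{-1}$. For $|t|\le\frac12$, the Löwner-Heinz inequality [3] gives
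$$\exp(-2|t|\delta)\,x^{-2t}\preceq y^{2t}\preceq\exp(2|t|\delta)\,x^{-2t}.$$
So $E_t:=x^ty^t$ and its inverse have spectral norm at most $\exp(|t|\delta)$. The claim follows from the telescoping identity $W=E_{t_1}E_{t_2}^{-1}\cdots E_{t_{2k-1}}E_{t_{2k}}^{-1}$.

(b) We have $\det\tilde z=\det z$. It therefore suffices to make $\|W\|_\infty$ arbitrarily large while $\|z-e\|\le\epsilon$. Let $t^*:=\max_i|t_i|>\frac12$. Transposing a word reverses and negates its heights, so we may assume that $t_i=t^*$ for some $i$.

Let $x_1,y_1$ be positive definite of size $2k+1$, let $c$ be a vector of that size, and let $\lambda,\rho>0$. Put $\hat x:=\mathrm{diag}[x_1,1]$, $\hat y:=\mathrm{diag}[y_1,1]$, $D:=\mathrm{diag}[\lambda e,1]$, and
$$R:=\exp\left(\rho\lambda^{-t^*}\begin{bmatrix}0&c\\-c^T&0\end{bmatrix}\right),\qquad x:=D\hat x,\qquad y:=RD^{-1}\hat yR^T .$$
The matrix $R$ is orthogonal, and $D$ commutes with $\hat x$ and $\hat y$. With $R_t:=D^tRD^{-t}$, we get exactly
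$$z=\hat x\odot(R_{1/2}\,\hat yR_{1/2}^T),\qquad W=\hat x^{a_0}R_{t_1}\hat y^{b_1}R_{t_2}^{-1}\hat x^{a_1}R_{t_3}\cdots R_{t_{2k}}^{-1}\hat x^{a_k}.$$
Let $\lambda\to\infty$ with $\rho$ fixed. Then $R_t\to e$ for $|t|<t^*$, while
$$R_{t^*}\to\begin{bmatrix}e&\rho c\\0&1\end{bmatrix},\qquad R_{-t^*}\to\begin{bmatrix}e&0\\-\rho c^T&1\end{bmatrix}.$$
Thus $z\to\hat x\odot\hat y$, and $W$ tends to a matrix polynomial in $\rho$. The coefficient of $\rho$ in its upper right block is
$$\sum_{i:\ t_i=t^*}(-1)^{i-1}W_i\,c, \tag{4.1}$$
where $W_i$ is the product of the first $i$ of the factors $x_1^{a_0},y_1^{b_1},x_1^{a_1},\dots$. If (4.1) is nonzero, the polynomial is unbounded. We can then choose first $\rho$ and then $\lambda$ large. So it remains to make (4.1) nonzero with $x_1,y_1$ arbitrarily near $e$.

If $k=1$, the sum has one term, and the scalars $x_1=y_1=c=1$ will do. In general, we rule out cancellation in the manner of Magnus's embedding of free groups. Consider the path graph on the vertices $1,\dots,2k+1$. Let $X$ and $Y$ be the adjacency matrices of its edges $\{j,j+1\}$ with $j$ odd and $j$ even, respectively. Take $x_1:=\exp(\nu X)$ and $y_1:=\exp(\nu Y)$ with $\nu>0$ small.

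All powers of $x_1$ and $y_1$ are tridiagonal. The $(i,i+1)$ entry of the $i$th factor is $\sinh(\nu\alpha_i)$, where $\alpha_i$ is the exponent of that factor. Let $l$ be the largest index with $t_l=t^*$, and let $c$ be the $(l+1)$st unit vector. If $a_0\ne0$, the first entry of $W_ic$ is zero for $i<l$ and equals $\prod_{i=1}^l\sinh(\nu\alpha_i)\ne0$ for $i=l$. If $a_0=0$, then $l\ge2$, and the same holds for the second entry, with the product starting at $i=2$. In both cases (4.1) is nonzero. ■

The last lemma isolates the property of $\mathcal A$ that is needed in the proof of [18, Lem. 4.2].

**Lemma 4.3** *Suppose $\|\mathcal Ad-\omega d\|\le\alpha\omega\|d\|$ for all $d$, where $\alpha<1$. Suppose $\|z-\omega e+x\odot s\|\le\beta_2\omega$ and*
$$\beta:=\frac{\alpha\beta_2}{1-\alpha}+\frac{(1+\alpha)\beta_2^2}{(1-\alpha)^2}<1. \tag{4.2}$$
*Then (2.1) is uniquely solvable. For $r=\omega e-z$, its solution gives a pair $(x+u,y+v)$ with $\phi_\omega(x+u,y+v)\le\beta$.*

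**Proof.** We have $\langle d,\mathcal Ad\rangle\ge(1-\alpha)\omega\|d\|^2$, which gives solvability. Eliminating $v$ and using the monotonicity of $M$,
$$(1-\alpha)\omega\|d\|^2\le\langle d,\mathcal Ad+x\odot Mu\rangle=\langle d,\omega e-z-x\odot s\rangle\le\beta_2\omega\|d\|.$$
So $\|d\|\le\beta_2/(1-\alpha)<1$, and $x+u=x\odot(e+d)\in\mathcal S_{++}$. Since $x\odot(y+v)=\omega e-\mathcal Ad$, the symmetric matrix $(x+u)\odot(y+v)-\omega e$ is similar to
$$(e+d)(\omega e-\mathcal Ad)-\omega e=(\omega d-\mathcal Ad)-d\,\mathcal Ad .$$
Its norm is therefore at most $\alpha\omega\|d\|+(1+\alpha)\omega\|d\|^2\le\beta\omega$. As $\beta<1$, this also shows that $y+v\in\mathcal S_{++}$. ■

## 5 Global Linear Convergence and Breakdown

We now use these directions in the parallel predictor-corrector method of [18, Algorithm 3.2]. We state it with its two Newton systems combined into one.

**Algorithm 5.1** *Fix $0<\beta_0<\beta_1<\beta_2<1$. Start from a pair $(x^0,y^0)$ and $\omega^0>0$ with $\phi_{\omega^0}(x^0,y^0)\le\beta_0$. At iteration $t$, write $(x,y):=(x^t,y^t)$ and $s^t:=Mx+q-y$.*

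*Let $\gamma$ be the largest number in $(0,1)$ for which $\omega:=(1-\gamma)\omega^t$ satisfies*
$$\phi_\omega(x,y)\le\beta_1,\qquad\|z-\omega e+\gamma\,x\odot s^t\|\le\beta_2\omega. \tag{5.1}$$
*For $\theta\in[0,1)$, let $(u_\theta,v_\theta)$ solve (2.1) with $r=(1-\theta)\omega e-z$ and $s=(\theta+(1-\theta)\gamma)s^t$. Choose any $\theta$ (in [18], the largest) such that*
$$(x^{t+1},y^{t+1}):=(x+u_\theta,\,y+v_\theta),\qquad\omega^{t+1}:=(1-\theta)\omega$$
*give a pair with $\phi_{\omega^{t+1}}(x^{t+1},y^{t+1})\le\beta_0$.*

The iterates satisfy $s^t=(\omega^t/\omega^0)s^0$ and $\langle x^t,y^t\rangle\le(1+\beta_0)n\omega^t$, so $\omega^t$ measures both infeasibility and complementarity. Let
$$\eta_1:=\frac{\beta_1-\beta_0}{\beta_1+\sqrt n}<\frac12 .$$
For $\gamma\le\eta_1$, we have $\|z-\omega e\|\le(\beta_0+\gamma\sqrt n)\omega^t\le\beta_1\omega$, which is the first condition in (5.1).

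**Theorem 5.1** *Use the half direction, or a nested direction whose heights all lie in $[-\frac12,\frac12]$. Then there are $\beta_0,\beta_1,\beta_2$, depending only on the direction, for which Algorithm 5.1 is well defined for every problem (1.1). For the half direction, $(\beta_0,\beta_1,\beta_2)=(0.05,0.1,0.12)$ will do. If (1.1) has a solution $(x^*,y^*)$, then $\omega^{t+1}\le(1-\min\{\eta_1,\eta_2\})\,\omega^t$ for all $t$, where*
$$\eta_2:=\frac{(\beta_2-\beta_1)\,\omega^0\min(y^0)}{2K\|s^0\|_\infty},\qquad K:=(1+\beta_0)n\omega^0+\langle x^0,y^0\rangle+\langle x^*,y^0\rangle+\langle x^0,y^*\rangle,$$
*and $\eta_2:=\infty$ if $s^0=0$.*

**Proof.** Let $\phi_\omega(x,y)\le\beta_1$. For the half direction, write
$$wdw^T-\omega d=(w-\sqrt\omega\,e)dw^T+\sqrt\omega\,d\,(w-\sqrt\omega\,e)^T.$$
By Lem. 4.1, the bound on $\mathcal A$ required in Lem. 4.3 holds with
$$\alpha=\big(1+\sqrt{1+\beta_1}\big)\sqrt{-\beta_1-\ln(1-\beta_1)}.$$
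For a nested direction, Lem. 4.2(a) puts the eigenvalues of $\tilde z/\omega$, and hence their means, in $[(1-\beta_1)^T,(1-\beta_1)^{-T}]$. So the bound holds with $\alpha=(1-\beta_1)^{-T}-1$.

In both cases $\alpha=O(\beta_1)$. With $\beta_2=2\beta_1$ and $\beta_0=\beta_1/2$, the number $\beta$ in (4.2) is $O(\beta_1^2)$, and hence below $\beta_0$ when $\beta_1$ is small. For the half direction with the stated values, $\alpha<0.151$ and $\beta<0.045<\beta_0$. By Lem. 4.3, all the Newton systems are solvable and $\theta=0$ is an admissible choice.

For the rate we use Mizuno's inequality [11], in the form of [18, Lem. 5.1]. It states that if $x,y\in\mathcal S_+$ and $Mx+q-y=\mu s^0$ with $\mu\in[0,1]$, then
$$\mu(\langle x,y^0\rangle+\langle x^0,y\rangle)\le\langle x,y\rangle+\mu(\langle x^0,y^0\rangle+\langle x^*,y^0\rangle+\langle x^0,y^*\rangle).$$
With $\mu=\omega^t/\omega^0$, this gives $\min(y^0)\,\mathrm{tr}[x^t]\le K$. Hence, for $\gamma\le\min\{\eta_1,\eta_2\}$,
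$$\gamma\|x^t\odot s^t\|\le\gamma\,\mathrm{tr}[x^t]\,\|s^0\|_\infty\,\omega^t/\omega^0\le\tfrac12(\beta_2-\beta_1)\omega^t\le(\beta_2-\beta_1)(1-\gamma)\omega^t .$$
So both conditions in (5.1) hold for such $\gamma$, and the rate follows. ■

Thus $\omega^t\le\epsilon\,\omega^0$ after $O(\sqrt n\,|\log\epsilon|)$ iterations from a feasible start. From the infeasible start used in [18], namely
$$x^0=\rho_pe,\quad y^0=\rho_de,\quad\omega^0=\rho_p\rho_d,\quad\rho_p\ge\mathrm{tr}[x^*]/n,\quad\rho_d\ge\max\{\mathrm{tr}[y^*]/n,\ \|\rho_pMe+q\|_\infty\},$$
we have $\eta_2\ge(\beta_2-\beta_1)/(20n)$, which gives $O(n|\log\epsilon|)$ iterations. These are the bounds obtained in [18] for the standard directions. The condition on the heights cannot be weakened.

**Theorem 5.2** *Use a nested direction with a height outside $[-\frac12,\frac12]$, with any $\tau$ and any $\beta_0,\beta_1,\beta_2$. For every $\epsilon>0$, there is a solvable problem of size $2k+2$ with $M=0$, and a feasible start with $\phi_{\omega^0}(x^0,y^0)\le\epsilon$, such that the first iteration of Algorithm 5.1 has $x^0+u_\theta\notin\mathcal S_+$ for every $\theta$. When $k=1$, size $2$ suffices.*

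**Proof.** We may assume $\epsilon\le\min\{\beta_0,\eta_1/2\}$. Take $(x^0,y^0)$ from Lem. 4.2(b), and set $\omega^0:=1$, $M:=0$, $q:=y^0$. Then $(0,q)$ solves (1.1), and $s^0=0$. Consequently $\gamma\ge\eta_1\ge2\epsilon$ and $v_\theta=0$. For $d:=(x^0)^{-1}\odot u_\theta$, we have
$$\mathcal Ad=(1-\theta)(1-\gamma)e-z\preceq-\epsilon e .$$
Let $\xi$ be a unit eigenvector of $\tilde z$ for its least eigenvalue. By (2.3),
$$\min(\tilde z)\,\xi^Td\,\xi=\xi^T(\mathcal Ad)\xi\le-\epsilon.$$
Since $\min(\tilde z)<\epsilon$, this gives $\xi^Td\,\xi<-1$. Hence $x^0+u_\theta=x^0\odot(e+d)\notin\mathcal S_+$. ■

Every word with nonnegative exponents meets the condition of Thm. 5.1. So do some others, such as $x^{1/2}yx^{1/2}y^{-1/2}x^{-1/2}$. The substitution $x^a\odot(y\odot x^{1-a})$ meets it exactly when $0\le a\le1$. Of the two substitutions suggested in [18], $x^{1/2}\odot(y\odot x^{1/2})$ therefore yields a convergent method, while $x^2\odot(y\odot x^{-1})$ can fail already for $2\times2$ matrices.
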